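\documentclass[number]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tS}{\mathbb S}
\newcommand{\tC}{\mathbb C}
\newcommand{\dd}{\mathbf d}
\newcommand{\dt}{\partial_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dual}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Shape sensitivity analysis of the long-time mean drag in three-dimensional randomly forced flows of shear-thickening fluids}
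\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the flow of an incompressible fluid of power-law type past a Lipschitz obstacle in a bounded three-dimensional container. The growth exponent satisfies $5/2<r<4$, which includes the Smagorinsky model. The body force contains an Ornstein--Uhlenbeck noise that acts on all modes and may be arbitrarily weak. We prove that the infinite-time average of the drag exists almost surely and is continuously Fr\'echet differentiable with respect to $C^3$ deformations of the obstacle. Its shape gradient is the limit of the gradients of the expected finite-time averages, and it is represented by an adjoint state. The data may be arbitrarily large, and no bound on the maximum of the velocity gradient is used.
\end{abstract}

\begin{keyword}
shape gradient, mean drag, Smagorinsky model, linear response, exponential mixing
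\end{keyword}
\end{frontmatter}

\section{Introduction}

Gradient methods for the design of a body immersed in a fluid rest on the shape derivative of the drag. For time-dependent flows with shear-dependent viscosity, Soko\l owski and Stebel \cite{SS} obtained this derivative in smooth planar domains and on a fixed time interval. They linearize the equations about a solution with bounded gradient, and they point out that three dimensions seem out of reach for this reason. There is also a second obstruction. In an unsteady flow one usually wants to control the long-time mean of the drag, whereas the estimates for the linearized system grow exponentially in time. For chaotic dynamics this growth is real, and the sensitivities of finite-time averages diverge \cite{LAH,WHB}.

We show that, for a range of shear-thickening fluids, both obstructions are removed by a nondegenerate random component of the body force, however weak.

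Let $B\subset\R^3$ be a container, $S\subset B$ an obstacle and $\Omega:=B\setminus S$. The velocity $v$ and the pressure $p$ satisfy
\begin{align}
\notag
\dt v+\dv(v\otimes v)-\dv\tS(Dv)+\nabla p+\tC v&=f+\eta &&\mbox{in }(0,\infty)\times\Omega,\\
\label{eq:P}\tag{$P(\Omega)$}
\dv v&=0 &&\mbox{in }(0,\infty)\times\Omega,\\
\notag
v&=U &&\mbox{on }(0,\infty)\times\partial\Omega.
\end{align}
Here $Dv$ is the symmetric part of $\nabla v$, $\tC$ is the Coriolis tensor, $f$ is a steady force and $\eta$ is a random force. The field $U$ vanishes near the obstacle and prescribes the stream on $\partial B$. The stress $\tS$ grows like $|Dv|^{r-1}$ with $5/2<r<4$. The main example is the Smagorinsky law $\tS(Dv)=(\nu_0+\nu_1|Dv|)Dv$ with $\nu_0,\nu_1>0$. For $\eta$ we take an Ornstein--Uhlenbeck process, a customary way of stirring turbulent flows in simulations \cite{EP}. It is defined in the whole container and does not depend on the obstacle.

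Given a unit vector $\dd$, the drag up to time $N\in\mathbb N$ and the mean drag are
\begin{equation}\label{eq:J}
J_N(\Omega):=\int_0^N\!\!\int_{\partial S}(\tS(Dv)-p\mathbb I)n\cdot\dd,\qquad
\bar J(\Omega):=\lim_{N\to\infty}\frac{J_N(\Omega)}N,
\end{equation}
where $n$ is the outer normal to $\Omega$. Our aim is to prove that $\bar J$ is a deterministic number which depends on the shape of $S$ in a continuously differentiable way.

For the Navier--Stokes equations, finite-time shape differentiability is known under weak assumptions on the domain \cite{FLUU}. For shear-dependent viscosity, the planar control theory of Wachsmuth and Roub\'\i\v cek \cite{WR} relies on bounded gradients, as does \cite{SS}. Without that regularity, Arada \cite{Arada} derives optimality conditions by passing to the limit in intermediate ones, which avoids differentiating the control-to-state map.

The differentiability of long-time averages is known as linear response. Hairer and Majda \cite{HMaj} established it for a class of stochastic equations with a differentiable solution map, including the planar Navier--Stokes system. Carigi, Kuna and Br\"ocker \cite{CKB} treat nondifferentiable observables. They obtain linear response for additive forces in the range of the noise covariance, and H\"older continuity for other forces. Neither result applies here. A deformation changes the principal part of the equations, the equivalent force depends on the solution and is only a distribution, and we have no derivative of the solution map. Mixing for power-law fluids with white noise was proved in \cite{BT} under quantitative conditions on the coefficients. We need it in a Lipschitz norm and for arbitrary data, and prove it below.

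\subsection{Shape derivatives}

Let $T$ be a vector field supported near $S$ and let $\Omega_{\eps T}:=(\mathrm{id}+\eps T)(\Omega)$. We look for
$$ d\bar J(\Omega;T):=\lim_{\eps\to0}\frac{\bar J(\Omega_{\eps T})-\bar J(\Omega)}\eps . $$
The classical route \cite{SZ,SS} goes through the material derivative of $v$. We proceed differently, in three steps.

First, the flow in $\Omega_{\eps T}$, transported to $\Omega$, solves the unperturbed equations with an additional force $\eps F_\eps$. The drag is a locally Lipschitz function of forces in $L^2(0,1;W^{-1,2})$, and $F_\eps$ converges in this space. The point is that $\tS(Dv)$ is square integrable, which we prove by adapting Savar\'e's translation argument \cite{Sav}.

Second, the influence of the present state on the entire future drag is described by a locally Lipschitz function $\Psi$. This follows from a spectral gap. Its proof combines a coupling by feedback control, as in \cite{GMR,BKS}, with norms of the kind introduced by Hairer and Mattingly \cite{HM08,HM11}. As in \cite{HMaj}, the problem then reduces to one unit of time.

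Third, a Lipschitz function of a nondegenerate Gaussian force can be differentiated under the expectation, even in random directions that do not belong to the Cameron--Martin space. This is related to the Aronszajn--Phelps differentiability theorem \cite{Phelps}. We prove a version that is stable under perturbations of the function, and this stability gives the continuity of the shape gradient.

Section \ref{sec:prelim} contains the assumptions and Section \ref{sec:main} the main results. Deterministic estimates are derived in Section \ref{sec:est}, and the problem is moved to a fixed domain in Section \ref{sec:fixed}. Mixing is the subject of Section \ref{sec:mix}. The shape gradient is obtained in Section \ref{sec:grad}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Structural assumptions}

\begin{assumption}\label{asm}
\begin{enumerate}
\item[(i)] $B\subset\R^3$ is a bounded domain, $S\subset B$ is compact and $\Omega=B\setminus S$ is a Lipschitz domain. An open set $\cO$ with $S\subset\cO\Subset B$ is fixed.
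\item[(ii)] $\tS=\Phi'$, where $\Phi\in C^2(\R^{3\times3}_{sym})$ and $\Phi(0)=0$, $\Phi'(0)=0$. For some $r\in(5/2,4)$ and $c,C>0$,
$$ c(1+|A|^{r-2})|A'|^2\le\tS'(A)A':A'\le C(1+|A|^{r-2})|A'|^2\quad\mbox{for all }A,A'\in\R^{3\times3}_{sym}. $$
\item[(iii)] $U\in C^2(\R^3;\R^3)$ is divergence free in $B$ and vanishes in $\cO$, $f\in C^1(\overline B;\R^3)$, and $\tC$ is a constant skew-symmetric matrix.
\item[(iv)] Let $\{e_k\}$ be an orthonormal basis of $E:=L^2(B;\R^3)$ and $\beta_k$ independent standard Brownian motions. Then
$$ d\eta=-\eta\,dt+dW,\qquad W=\sum_kb_k\beta_ke_k,\qquad b_k>0\ \mbox{ for all }k,\qquad\sum_kb_k^2<\infty. $$
\end{enumerate}
\end{assumption}

No other condition is imposed on the size or decay of the $b_k$. We write $E_K:=\operatorname{span}\{e_1,\dots,e_K\}$. Integration along segments in (ii) gives
\begin{subequations}\label{eq:S}
\begin{align}
(\tS(A')-\tS(A)):(A'-A)&\ge c(1+|A|+|A'|)^{r-2}|A'-A|^2,\label{eq:S1}\\
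|\tS(A')-\tS(A)|&\le C(1+|A|+|A'|)^{r-2}|A'-A|,\label{eq:S2}\\
\Phi(A')-\Phi(A)-\tS(A):(A'-A)&\ge c|A'-A|^r.\label{eq:S3}
\end{align}
\end{subequations}

\subsection{Weak formulation}

Let $V_s:=\{\phi\in W^{1,s}_0(\Omega;\R^3);\ \dv\phi=0\}$ with the norm $\norm{\nabla\phi}_s$, and let $H$ be the closure of $V_2$ in $L^2$. Smooth compactly supported solenoidal fields are dense in these spaces. Their elements are extended by zero outside $\Omega$. We write $\norm\cdot$ for the spatial $L^2$ norm, $(\nabla\phi)_{ij}=\partial_j\phi_i$, and
$$ Q:=(0,1)\times\Omega,\qquad Y:=L^2(0,1;V_2^*),\qquad Y^*=L^2(0,1;V_2). $$

Given $u_0\in H$ and a force $g\in Y$, a weak solution on $(0,1)$ is a field $v=U+u$ with $u\in C([0,1];H)\cap L^r(0,1;V_r)$, $\dt u\in L^{r'}(0,1;V_r^*)$ and $u(0)=u_0$, such that for a.a.\ $t$
\begin{equation}\label{eq:weak}
\dual{\dt u}\phi+\int_\Omega\big[(\tS(Dv)-v\otimes v):\nabla\phi+\tC v\cdot\phi\big]=\dual g\phi\quad\mbox{for all }\phi\in V_r.
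\end{equation}
For $U=0$, $\tC=0$ and $r\ge11/5$, existence follows from the Galerkin method and monotonicity \cite{Lad,Lions}. The terms with $U$ and $\tC$ are of lower order and are absorbed in the energy inequality \eqref{eq:energy}, so the same proof applies. Uniqueness is contained in Lemma \ref{lem:lip}.

Solving path by path with $g=f+\eta$ on consecutive unit intervals, we obtain a Markov process
$$ X_t=(u(t),\eta(t))\quad\mbox{in}\quad\cX:=H\times E,\qquad |X_t|^2:=\norm{u(t)}^2+\norm{\eta(t)}^2. $$
Its initial state is denoted by $X=(u_0,\eta_0)$, and its transition operator over one unit of time by $P$. On $[0,1]$ we have $\eta(t)=e^{-t}\eta_0+\zeta(t)$, where $\zeta(t)=\int_0^te^{s-t}dW(s)$. Let $\gamma$ be the Gaussian law of $\zeta$ on $C([0,1];E)$, and let $\norm\zeta_\infty$ be the norm in this space.

As in \cite{SS}, the drag of a weak solution is defined by a volume integral. Fix a solenoidal $\xi\in C_c^\infty(B;\R^3)$ with $\xi=\dd$ in $\cO$, and put
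\begin{gather}
j(v):=\int_\Omega(v(1)-v(0))\cdot\xi+\int_Q\big[\tC v\cdot\xi+(\tS(Dv)-v\otimes v):\nabla\xi\big],\notag\\
J_N(\Omega):=\sum_{n=0}^{N-1}j(v(n+\cdot))-\int_0^N\!\!\int_\Omega(f+\eta)\cdot\xi.\label{eq:Jvol}
\end{gather}
By \eqref{eq:weak}, $J_N$ does not depend on $\xi$. For smooth flows it agrees with \eqref{eq:J}.

\subsection{Deformation of the shape}

Let $\Theta$ be the Banach space of $C^3$ vector fields on $\R^3$ which vanish outside $\cO$, and let $\Theta_1:=\{\theta\in\Theta;\ \sup|\nabla\theta|<1\}$. For $\theta\in\Theta_1$ the map $y=\mathrm{id}+\theta$ is a diffeomorphism. The domain $\Omega_\theta:=y(\Omega)$ is again Lipschitz \cite{HMT} and satisfies Assumption \ref{asm} with the same $B$, $\cO$ and data. Put
$$ \mathsf M:=\nabla y,\qquad\mathfrak g:=\det\mathsf M,\qquad\mathsf K:=\mathfrak g^{-1}\mathsf M,\qquad\phi^\theta:=(\mathsf K\phi)\circ y^{-1}. $$
The Piola transform $\phi\mapsto\phi^\theta$ maps $V_s$ and $H$ isomorphically onto the corresponding spaces over $\Omega_\theta$, and $U^\theta=U$. We call its inverse the pull-back. Differentiating along the segment from $\theta$ to $\theta'$ gives, for small $\theta,\theta'$,
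\begin{equation}\label{eq:piola}
\norm{\phi^{\theta'}-\phi^\theta}_{L^2(B)}\le C\norm{\theta'-\theta}_{C^2}\norm{\nabla\phi},\qquad\phi\in V_2.
\end{equation}

Constants $c,C$ may depend on all the data in Assumption \ref{asm}. The estimates of Sections \ref{sec:est} and \ref{sec:mix} are written for $\Omega$, but hold with the same constants for all $\Omega_\theta$ with $\norm\theta_{C^2}$ small. Indeed, the Korn, Poincar\'e and Sobolev inequalities are applied only to fields extended by zero. The geometry enters in two other places, where the uniformity will be checked.

\section{Main results}\label{sec:main}

The first result defines the mean drag.

\begin{theorem}\label{th:mean}
Let Assumption \ref{asm} hold. Then $P$ has a unique invariant probability measure $\mu$, and $\mu(V_r\times E)=1$. There is a number $\bar J(\Omega)$ such that, for every initial state in $\cX$, $J_N(\Omega)/N\to\bar J(\Omega)$ almost surely and $\E J_N(\Omega)/N\to\bar J(\Omega)$.
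\end{theorem}

The next theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Let Assumption \ref{asm} hold.
\begin{enumerate}
\item[(i)] The map $\theta\mapsto\bar J(\Omega_\theta)$ is continuously Fr\'echet differentiable on $\Theta_1$.
\item[(ii)] Let the flows start from $v(0)=U$, $\eta(0)=0$. Then for each $N$ the map $\theta\mapsto\E J_N(\Omega_\theta)$ is continuously Fr\'echet differentiable on $\Theta_1$. At every point of $\Theta_1$ its derivative, divided by $N$, converges in $\Theta^*$ to the derivative of $\bar J$.
\item[(iii)] For the same initial data and every $T\in\Theta$,
$$ \frac{\E J_N(\Omega_{\eps T})-\E J_N(\Omega)}{N\eps}\to d\bar J(\Omega;T)\quad\mbox{as }N\to\infty,\ \eps\to0, $$
with no relation between $N$ and $\eps$.
\end{enumerate}
\end{theorem}

To express the shape gradient, let $\mathsf P:=\nabla T-(\dv T)\mathbb I$ and $\nabla'\phi:=\nabla(\mathsf P\phi)-\nabla\phi\,\nabla T$. The force equivalent to the deformation $T$ is the functional
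\begin{multline}\label{eq:F}
\dual{F(v,g;T)}\phi:=\int_Q\Big\{g\cdot(\mathsf P\phi-(\nabla\phi)T)-(\dt v+\tC v)\cdot(\nabla T)\phi-(\mathsf P\dt v+\tC\mathsf Pv)\cdot\phi\\
-(\tS(Dv)-v\otimes v):(\nabla'\phi+(\dv T)\nabla\phi)\\
-\big(\tS'(Dv)(\nabla'v)_{sym}-\mathsf Pv\otimes v-v\otimes\mathsf Pv\big):\nabla\phi\Big\}.
\end{multline}
We shall see that it belongs to $Y$ when $v$ is the solution with $u_0\in V_r$ and a square integrable force $g$.

\begin{theorem}\label{th:adj}
Let Assumption \ref{asm} hold. For $X\in V_r\times E$ let $(v,\eta)$ be the process on $(0,1)$ starting from $X$. There is a random field $w_X$, independent of $T$, with the following properties.
\begin{enumerate}
\item[(i)] $\xi-w_X\in L^2(\gamma;Y^*)$, and $\E\norm{\xi-w_X}_{Y^*}^2$ is bounded by a $\mu$-integrable function of $X$. In particular $w_X$ is solenoidal, equals $\dd$ on $\partial S$ and vanishes on $\partial B$.
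\item[(ii)] Almost surely, $w=w_X$ satisfies the adjoint system
\begin{equation}\label{eq:adj}
-\dt w-2(Dw)v-\dv[\tS'(Dv)Dw]+\nabla\pi-\tC w=0
\end{equation}
in the sense of distributions on $Q$, with solenoidal test functions.
\item[(iii)] For every $T\in\Theta$,
\begin{equation}\label{eq:dJ}
d\bar J(\Omega;T)=\int_\cX\E\dual{F(v,f+\eta;T)}{\xi-w_X}\,d\mu(X)-\int_{\partial S}(f\cdot\dd)\,T\cdot n,
\end{equation}
and $|d\bar J(\Omega;T)|\le C\norm T_{C^2}$.
\end{enumerate}
\end{theorem}

Equation \eqref{eq:adj} is the adjoint equation of \cite{SS}. No terminal condition is prescribed. The field $w_X$ is selected instead by the Gaussian integration by parts formula \eqref{eq:ibp}.

\begin{corollary}
Under Assumption \ref{asm}, $d\bar J(\Omega;T)$ depends only on the values of $T$ on $\partial S$. If $\partial S$ is of class $C^1$, it depends only on $T\cdot n$.
\end{corollary}

\begin{proof}
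If $T$ vanishes on $\partial S$, or is tangent to a $C^1$ boundary, its flow preserves $\Omega$. This flow equals $\mathrm{id}+\eps T+o(\eps)$ in $\Theta$, so Theorem \ref{th:main}(i) gives $d\bar J(\Omega;T)=0$.
\end{proof}

\section{Estimates of weak solutions}\label{sec:est}

\subsection{Lipschitz estimates}

For two weak solutions $v,\tilde v$ we use the notation
$$ m:=1+\norm{\nabla v}_r,\quad\tilde m:=1+\norm{\nabla\tilde v}_r,\quad z:=\tilde v-v,\quad I:=\int_\Omega(\tS(D\tilde v)-\tS(Dv)):Dz. $$

\begin{lemma}\label{lem:lip}
Let $v,\tilde v$ have the data $(u_0,g),(\tilde u_0,\tilde g)\in H\times Y$. Put $R:=1+\norm{u_0}+\norm g_Y$ and define $\tilde R$ likewise. Then
\begin{equation}\label{eq:apriori}
\sup_{[0,1]}\norm u^2+\int_0^1m^r+|j(v)|\le CR^2,
\end{equation}
and for every $\delta>0$
\begin{equation}\label{eq:lip}
\sup_{[0,1]}\norm z+\Big(\int_0^1I\Big)^{1/2}+|j(\tilde v)-j(v)|\le C_\delta e^{\delta(R^2+\tilde R^2)}\big(\norm{z(0)}+\norm{\tilde g-g}_Y\big).
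\end{equation}
\end{lemma}

\begin{proof}
Test \eqref{eq:weak} by $u$. The convective and Coriolis terms reduce to $\int((\nabla U)v+\tC U)\cdot u$, which is at most $Cm^2$ in modulus. Since $r>2$, \eqref{eq:S} and Korn's inequality give
\begin{equation}\label{eq:energy}
\frac d{dt}\norm u^2+c\,m^r\le C+2\dual gu,
\end{equation}
and \eqref{eq:apriori} follows.

By \eqref{eq:S}, H\"older's inequality and $(r-2)/2\le1$,
\begin{gather}
\norm{\nabla z}^2+\norm{\nabla z}_r^r\le CI,\label{eq:I}\\
\norm{\tS(D\tilde v)-\tS(Dv)}_1+\norm{\tilde v\otimes\tilde v-v\otimes v}_1+\norm z\le C(m+\tilde m)I^{1/2}.\label{eq:L1}
\end{gather}
Test the difference of the equations by $z$. The convective term is bounded by
$$ \int_\Omega|\nabla v||z|^2\le m\norm z_{2r'}^2\le Cm\norm z^{2-3/r}\norm{\nabla z}^{3/r}. $$
Young's inequality then yields
\begin{equation}\label{eq:diff}
\frac12\frac d{dt}\norm z^2+\frac34I\le Cm^{q}\norm z^2+\dual{\tilde g-g}z,\qquad q:=\frac{2r}{2r-3}.
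\end{equation}
The assumption $r>5/2$ means that $q<r$. Hence $C\int_0^1m^q\le\delta R^2+C_\delta$ for every $\delta>0$. Gronwall's lemma bounds the first two terms of \eqref{eq:lip}. The third is then bounded by means of \eqref{eq:L1} and \eqref{eq:apriori}.
\end{proof}

\subsection{Square integrability of the stress}

Since $r<4$, we can fix an exponent $s$ with $2r-2<s<3r/2$. From now on $\ell$ denotes finite exponents depending only on $r$ and $s$.

\begin{lemma}\label{lem:reg}
Let $g\in L^2(Q)$. If $u_0\in V_r$, then
\begin{equation}\label{eq:reg}
\sup_{[0,1]}m+\norm{\dt v}_{L^2(Q)}+\norm{\nabla v}_{L^s(Q)}\le C\big(1+\norm{u_0}_{V_r}+\norm g_{L^2(Q)}\big)^\ell.
\end{equation}
If only $u_0\in H$, then
\begin{equation}\label{eq:smooth}
\norm{u(1)}_{V_r}\le C\big(1+\norm{u_0}+\norm g_{L^2(Q)}\big)^\ell.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Time derivative.} Take a Galerkin basis of $V_r$ whose first space contains $u_0$, and test by $\dt u$. The quantity $\mathcal E:=1+\int_\Omega\Phi(Dv)$ is comparable to $m^r$. As $W^{1,r}\subset L^{2r/(r-2)}$, we have $\norm{(\nabla v)v}\le Cm^2$. Therefore
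$$ \tfrac12\norm{\dt v}^2+\mathcal E'\le C(\mathcal E^{4/r}+\norm g^2). $$
Multiplication by $\mathcal E^{1-4/r}\le1$ gives $(\mathcal E^{2-4/r})'\le C(\mathcal E+\norm g^2)$, and the right-hand side is controlled in $L^1(0,1)$ by \eqref{eq:apriori}. This bounds the first two terms of \eqref{eq:reg} for the approximations. By uniqueness and lower semicontinuity the bounds hold for $v$. Restarting from a time at which $m^r\le\int_0^1m^r$ proves \eqref{eq:smooth}.

\emph{Gradient.} For a.a.\ $t$,
$$ \int_\Omega\tS(Dv):D\phi=\int_\Omega k\cdot\phi\quad\mbox{for all }\phi\in V_r,\qquad k:=g-\dt v-(\nabla v)v-\tC v. $$
The norm of $k$ in $L^2(Q)$ is already controlled. Fix such a $t$.

Cover $\overline\Omega$ by finitely many balls $B_\rho$, each with an open cone $\mathcal C$ such that $x+h\notin\Omega$ whenever $x\in B_{4\rho}\setminus\Omega$ and $h\in\mathcal C$ is small. After slightly shrinking the balls and cones, the same choice serves for all $\Omega_\theta$ with $\theta$ small in $C^1$. Take $\chi\in C_c^\infty(B_{4\rho};[0,1])$ with $\chi=1$ in $B_{3\rho}$. For small $h\in\mathcal C$ put
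$$ y_h:=\mathrm{id}+\chi h,\qquad u_h:=\det(\nabla y_h)(\nabla y_h)^{-1}u\circ y_h. $$
The field $u_h$ is solenoidal and vanishes outside $\Omega$, so $u_h\in V_r$. It equals $u(\cdot+h)$ in $B_{3\rho}$ and $u$ outside $B_{4\rho}$. Moreover $\norm{u_h-u}\le C|h|m$ and
$$ \big|DU+Du_h-(DU+Du)\circ y_h\big|\le C|h|\,(1+|u|+|\nabla u|)\circ y_h\quad\mbox{in }B_{4\rho}. $$
The map $y_h$ takes $B_{4\rho}$ onto itself with Jacobian $1+O(|h|)$. A change of variables thus gives
$$ \int_{B_{4\rho}}\big[\Phi(DU+Du_h)-\Phi(DU+Du)\big]\le C|h|m^r. $$
The integrand vanishes a.e.\ outside $\Omega$. By \eqref{eq:S3}, the equation tested with $u_h-u$, and Korn's inequality,
$$ \norm{\nabla u(\cdot+h)-\nabla u}_{L^r(B_{3\rho})}^r\le C|h|\,m^r(1+\norm k). $$
Every small vector is a difference of two vectors of $\mathcal C$ of comparable length. Hence this estimate holds on $B_{2\rho}$ for all small $h$. It bounds $\nabla u$ in $W^{\sigma,r}(B_\rho)$ for every $\sigma<1/r$, and so in $L^s(B_\rho)$, because $s<3r/2$. We obtain $\norm{\nabla v}_s\le Cm(1+\norm k)^{1/r}$. Since $s/r<2$, integration in time finishes the proof.
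\end{proof}

\section{Formulation in the fixed domain}\label{sec:fixed}

Throughout this section $\theta,\theta'$ are small in $C^2$, and $g\in L^2(0,1;E)$. Define $\iota_\theta g\in Y$ by $\dual{\iota_\theta g}\phi:=\int_0^1\!\int_Bg\cdot\phi^\theta$. For $u_0\in H$ and $h\in Y$, let
$$ v[\theta,u_0,g,h] $$
be the pull-back of the weak solution in $\Omega_\theta$ with initial value $U+u_0^\theta$ and force $\phi^\theta\mapsto\dual{\iota_\theta g+h}\phi$. Lemmas \ref{lem:lip} and \ref{lem:reg} give uniform estimates for these fields.

The drag keeps its form under the transformation:
\begin{equation}\label{eq:jinv}
j(v^\theta)\mbox{ computed in }\Omega_\theta\quad\mbox{equals}\quad j(v)\mbox{ computed in }\Omega.
\end{equation}
Indeed, $v^\theta=v$ outside $\cO$ and $\nabla\xi=0$ in $\cO$. Furthermore, $v^\theta-v$ is solenoidal and supported in $\overline\cO$. It therefore has zero integral, and is orthogonal to $\xi$ and $\tC^\top\xi$, which are constant in $\cO$.

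Let $\cZ$ be the space of fields on $Q$ with finite norm
$$ \norm v_\cZ:=\norm v_{L^4(Q)}+\norm v_{L^{2r-2}(0,1;W^{1,2r-2})}+\norm{\dt v}_{L^2(0,1;W^{-1,2})}. $$
With $\nabla_\theta\phi:=\nabla(\mathsf K\phi)\mathsf M^{-1}$, define for $v\in\cZ$ the residual $\cR_\theta(v,g)\in Y$ by
\begin{multline*}
\dual{\cR_\theta(v,g)}\phi:=\dual{\iota_\theta g}\phi-\int_Q\mathfrak g\Big[(\mathsf K\dt v+\tC\mathsf Kv)\cdot\mathsf K\phi\\
+\big(\tS((\nabla_\theta v)_{sym})-\mathsf Kv\otimes\mathsf Kv\big):\nabla_\theta\phi\Big],
\end{multline*}
where the term with $\dt v$ is a duality pairing. By a change of variables, the equation for $v[\theta,u_0,g,h]$ reads $\cR_\theta(v,g)+h=0$.

\begin{lemma}\label{lem:res}
The derivative $\partial_\theta\cR_\theta(v,g)T$ exists in $Y$. It is a continuous function of $(\theta,T,v,g)\in C^2\times C^2\times\cZ\times L^2(0,1;E)$, and its norm is at most $C\norm T_{C^2}(1+\norm v_\cZ+\norm g_{L^2})^r$. At $\theta=0$ it equals $F(v,g;T)$.
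\end{lemma}

\begin{proof}
The coefficients $\mathfrak g$, $\mathsf K$, $\mathsf M^{-1}$ are smooth functions of $\theta\in C^2$ with values in $C^1$. In particular they are multipliers of $W^{1,2}_0$, which settles the term with $\dt v$. The stress and its derivative with respect to $\theta$ are bounded pointwise by multiples of $(1+|v|+|\nabla v|)^{r-1}\in L^2(Q)$. The convective term and its derivative are bounded by multiples of $|v|^2\in L^2(Q)$. For these terms the assertions follow by dominated convergence.

For smooth $g$, the functional $\iota_\theta g$ is given by the function $\mathsf M^\top g\circ y$, which is continuously differentiable in $\theta$. By \eqref{eq:piola} its derivative is bounded in $Y$ by $C\norm T_{C^2}\norm g_{L^2}$, so the assertions extend to all $g$ by density.

At $\theta=0$ the derivatives of $\mathfrak g$, $\mathsf K$, $\nabla_\theta\phi$ and $\phi^\theta$ are $\dv T$, $\mathsf P$, $\nabla'\phi$ and $\mathsf P\phi-(\nabla\phi)T$. This gives \eqref{eq:F}.
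\end{proof}

Let $u_0\in V_r$ and $v':=v[\theta',u_0,g,0]$. Lemma \ref{lem:reg} shows that $v'\in\cZ$. Since $\cR_{\theta'}(v',g)=0$, uniqueness implies
\begin{equation}\label{eq:equiv}
v'=v[\theta,u_0,g,h],\qquad h:=\cR_{\theta'}(v',g)-\cR_\theta(v',g).
\end{equation}
Thus a change of shape is exactly a change of force. By Lemmas \ref{lem:reg} and \ref{lem:res},
\begin{equation}\label{eq:hbound}
\norm h_Y\le C\norm{\theta'-\theta}_{C^2}\big(1+\norm{u_0}_{V_r}+\norm g_{L^2}\big)^\ell.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\theta_i\to0$ in $C^2$, $u_{0i}\to u_0$ in $H$ and $g_i\to g$ in $L^2(0,1;E)$. Then $v_i:=v[\theta_i,u_{0i},g_i,0]$ converges to $v:=v[0,u_0,g,0]$ in $C([0,1];L^2)\cap L^r(0,1;W^{1,r})$, and $j(v_i)\to j(v)$. If $u_{0i}$ is bounded in $V_r$, then also $v_i\to v$ in $\cZ$.
\end{lemma}

\begin{proof}
Suppose first that $u_{0i}$ is bounded in $V_r$. By \eqref{eq:equiv} and \eqref{eq:hbound}, $v_i=v[0,u_{0i},g_i,h_i]$ with $h_i\to0$ in $Y$. The first assertions follow from \eqref{eq:lip} and \eqref{eq:I}.

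Interpolation with \eqref{eq:reg} gives convergence in $L^4(Q)$ and in $L^{2r-2}(0,1;W^{1,2r-2})$. The equation then shows that $\dt v_i\to\dt v$ in $Y$. Also $\dt v_i$ is bounded in $L^2(0,1;H)$. The embedding of $H$ in $W^{-1,2}$ is compact and its embedding in $V_2^*$ is injective. Hence, for every $\delta>0$,
$$ \norm\phi_{W^{-1,2}}\le\delta\norm\phi+C_\delta\norm\phi_{V_2^*},\qquad\phi\in H. $$
Consequently $v_i\to v$ in $\cZ$.

For general initial values, approximate $u_0$ by an element of $V_r$ and use \eqref{eq:lip}, which is uniform in $\theta$.
\end{proof}

\section{Mixing}\label{sec:mix}

\subsection{Uniform estimates}

\begin{lemma}\label{lem:mom}
Let $0<\kappa\le\kappa_0:=(4\max_kb_k^2)^{-1}$. There are $c_0,C_0,C>0$, independent of $\kappa$, such that for all $X\in\cX$ and $t\ge0$
\begin{align}
\E\exp\Big(c_0\kappa\int_0^tm^r\Big)&\le\exp(\kappa|X|^2+C_0\kappa t),\label{eq:mom1}\\
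\E\exp(\kappa|X_t|^2)&\le C\exp(\kappa e^{-t/2}|X|^2).\label{eq:mom2}
\end{align}
\end{lemma}

\begin{proof}
Add \eqref{eq:energy} to It\^o's formula for $\norm\eta^2$. Use $2(\eta,u)\le\norm\eta^2+\norm u^2$, and absorb multiples of $\norm u^2$ in $m^r$. This gives
$$ d|X_t|^2+(c_0m^r+|X_t|^2)\,dt\le C_0\,dt+dM_t, $$
where $M$ is a local martingale with $\frac\kappa2\,d\langle M\rangle_t\le\frac12|X_t|^2dt$. The supermartingale $\exp(\kappa M-\frac{\kappa^2}2\langle M\rangle)$ yields \eqref{eq:mom1}. For \eqref{eq:mom2}, apply the same argument to $e^{(\tau-t)/2}|X_\tau|^2$, $0\le\tau\le t$, and the martingale $\int e^{(\tau-t)/2}dM_\tau$.
\end{proof}

Combining \eqref{eq:mom2} with \eqref{eq:smooth}, we see that for every $X$
\begin{equation}\label{eq:mom3}
\sup_{n\ge1}\E\norm{u(n)}_{V_r}^l<\infty\quad\mbox{for all }l<\infty.
\end{equation}
Since $V_r$ is compactly embedded in $H$ and $\eta(n)$ converges in law, the laws of $X_n$ are tight. By Lemma \ref{lem:lip}, $P$ is Feller. The Krylov--Bogolyubov argument provides an invariant measure $\mu$. By Fatou's lemma it integrates $e^{\kappa_0|X|^2}$ and all powers of $\norm{u_0}_{V_r}$.

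In the rest of this section we fix $\kappa\in(0,\kappa_0/3]$ and put $\cV(X):=e^{\kappa|X|^2}$. The admissible size of $\norm\theta_{C^2}$ may now depend on $\kappa$. Since $e^{-1/2}<2/3$,
\begin{equation}\label{eq:lyap}
P^n\cV^a\le C\cV^{2a/3}\qquad\mbox{for }n\ge1,\ 0<a\le3.
\end{equation}

\subsection{Coupling}

Let $X_t$ and $X_t'$ be the processes starting from $X=(u_0,\eta_0)$ and $X'=(u_0',\eta_0')$. We write $\mathrm{Ent}$ for the relative entropy.

\begin{lemma}\label{lem:coup}
There is a process $\tilde X_t$ on the same probability space such that for all $n\ge1$
\begin{align}
\E|\tilde X_n-X_n|^2&\le Ce^{-n/2}\,\cV(X)^{1/2}|X-X'|^2,\label{eq:coup1}\\
\mathrm{Ent}(\operatorname{law}\tilde X_n\mid\operatorname{law}X_n')&\le C\,\cV(X)^{1/2}\big(|X-X'|^2+|X-X'|^{18}\big).\label{eq:coup2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Choice of the feedback.} Fix $\delta>0$ with $9\delta/c_0\le\kappa/2$ and $C_0\delta/c_0\le1/2$. Let $C_\delta$ be such that the coefficient $Cm^q$ in \eqref{eq:diff} is at most $\frac\delta2m^r+C_\delta$, and put $\lambda:=2C_\delta+6$.

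Let $\Pi$ be the orthogonal projection of $E$ onto a finite-dimensional space of smooth solenoidal fields with compact support in $\Omega$. Since $V_2$ is compactly embedded in $H$, we can make the constant in $\norm{z-\Pi z}\le\delta'\norm{\nabla z}$, $z\in V_2$, as small as we wish. By \eqref{eq:piola}, the same $\Pi$ serves for $\Omega_\theta$ with $\theta$ small, and its range is then supported in $\Omega_\theta$. Let $\Pi_K$ be the projection onto $E_K$, with $K$ so large that $\Lambda:=\Pi_K\Pi$ satisfies $\norm{\Lambda-\Pi}\le1/2$. For $\delta'$ small enough, \eqref{eq:I} gives
\begin{equation}\label{eq:Lambda}
\lambda(\Lambda z,z)\ge\frac\lambda2\norm z^2-\lambda\norm{z-\Pi z}^2\ge\frac\lambda2\norm z^2-\frac14I.
\end{equation}

We would like to add the force $-\lambda\Lambda z$, but can act only on the time derivative of $\eta$. We therefore let the added force relax towards this value. Put
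$$ \tilde\eta:=\eta+e^{-t}(\eta_0'-\eta_0)+\sigma. $$
Let $\tilde v=U+\tilde u$ be the solution with force $f+\tilde\eta$ and $\tilde u(0)=u_0'$, and let $z=\tilde v-v$. The $E_K$-valued function $\sigma$ is determined by
\begin{equation}\label{eq:sigma}
\dot\sigma=-\lambda_1(1+\norm\omega^8)\,\omega,\qquad\omega:=\sigma+\lambda\Lambda z,\qquad\sigma(0)=0,
\end{equation}
with a constant $\lambda_1$ chosen below. By Lemma \ref{lem:lip}, $z$ depends on $\sigma$ in a causal and locally Lipschitz way. Picard iteration gives a unique local solution of \eqref{eq:sigma}, which is adapted. The bound \eqref{eq:Z} will show that it is global. Set $\tilde X_t:=(\tilde u(t),\tilde\eta(t))$.

\emph{Decay.} Let $\alpha(t):=e^{-t}\norm{\eta_0'-\eta_0}$. From \eqref{eq:diff}, \eqref{eq:Lambda} and $\sigma=\omega-\lambda\Lambda z$,
\begin{equation}\label{eq:zdec}
\frac12\frac d{dt}\norm z^2+\frac12I\le\Big(\frac\delta2m^r-1\Big)\norm z^2+\frac14\alpha^2+\norm\omega^2.
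\end{equation}
Test the equation for $z$ by a basis of the range of $\Pi$. Using \eqref{eq:L1} and $\tilde m\le m+CI^{1/r}$, we get
$$ \lambda\norm{\Lambda\dt z}\le C\big(mI^{1/2}+I^{1/2+1/r}+\norm\omega+\alpha\big), $$
where $C$ does not depend on $\lambda_1$. Multiply by $\norm\omega$ and apply Young's inequality. This produces the terms $m^2\norm\omega^2$ and $\norm\omega^{2r/(r-2)}$. Since $2<r$ and $2<2r/(r-2)<10$, there is $C_1$, independent of $\lambda_1$, with
\begin{equation}\label{eq:odec}
\frac12\frac d{dt}\norm\omega^2\le\frac12I+\frac14\alpha^2+\frac\delta2m^r\norm\omega^2+(C_1-\lambda_1)(\norm\omega^2+\norm\omega^{10}).
\end{equation}
Take $\lambda_1:=C_1+2$ and put $Z:=\norm z^2+\norm\omega^2+\alpha^2$. Adding \eqref{eq:zdec}, \eqref{eq:odec} and $\frac12(\alpha^2)'=-\alpha^2$, we obtain $\dot Z\le(\delta m^r-1)Z$. Hence
\begin{equation}\label{eq:Z}
Z(t)\le C|X-X'|^2\exp\Big(\delta\int_0^tm^r-t\Big).
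\end{equation}
Here $m$ belongs to the uncontrolled process. By \eqref{eq:mom1} and the choice of $\delta$,
$$ \E Z(t)^l\le C|X-X'|^{2l}e^{-lt/2}\,\cV(X)^{1/2},\qquad1\le l\le9. $$
As $|\tilde X_t-X_t|^2\le CZ(t)$, this proves \eqref{eq:coup1}.

\emph{Entropy.} The process $\tilde X$ is the solution starting from $X'$ and driven by $W+\int_0^\cdot(\dot\sigma+\sigma)$. The drift is adapted, lies in $E_K$, and satisfies $\norm{\dot\sigma+\sigma}^2\le C(Z+Z^9)$. By Girsanov's theorem, the entropy of the shifted noise relative to $W$ is at most
$$ \frac12\E\int_0^\infty\sum_{k\le K}b_k^{-2}(\dot\sigma+\sigma,e_k)^2\,dt, $$
see \cite[Appendix A]{BKS}. Relative entropy does not increase under measurable maps, and \eqref{eq:coup2} follows.
\end{proof}

\subsection{Spectral gap}

For $\varphi:\cX\to\R$ let
$$ [\varphi]:=\sup_{X\ne X'}\frac{|\varphi(X)-\varphi(X')|}{(\cV(X)+\cV(X'))|X-X'|},\qquad\norm\varphi_{\Lip_\kappa}:=\sup\frac{|\varphi|}\cV+[\varphi]. $$

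\begin{proposition}\label{prop:gap}
There are $c,C>0$ such that $\norm{P^n\varphi-\mu(\varphi)}_{\Lip_\kappa}\le Ce^{-cn}\norm\varphi_{\Lip_\kappa}$ for all $n\ge0$.
\end{proposition}

\begin{proof}
We use two standard inequalities \cite[Section 2.4]{Tsy}. If $\mathrm{Ent}(\nu\mid\nu')\le\mathsf e$, then the squared Hellinger distance is at most $\mathsf e$, so that
\begin{equation}\label{eq:hell}
|\nu(\varphi)-\nu'(\varphi)|^2\le2\mathsf e\,\big(\nu(\varphi^2)+\nu'(\varphi^2)\big).
\end{equation}
Moreover, $\nu$ and $\nu'$ can be coupled so as to agree with probability at least $\frac12e^{-\mathsf e}$.

\emph{Gradient estimate.} Let $\varphi$ be bounded and $n\ge1$. Write
$$ P^n\varphi(X')-P^n\varphi(X)=\big(\E\varphi(X_n')-\E\varphi(\tilde X_n)\big)+\E\big(\varphi(\tilde X_n)-\varphi(X_n)\big). $$
To the first term apply \eqref{eq:hell} and \eqref{eq:coup2}. As $X'\to X$, both second moments tend to $P^n\varphi^2(X)$.

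In the second term, the event $|\tilde X_n-X_n|>1$ contributes $O(|X-X'|^2)$ by \eqref{eq:coup1}. On its complement $\cV(\tilde X_n)\le C\cV(X_n)^{9/8}$, and we use the Cauchy--Schwarz inequality and \eqref{eq:coup1}. With \eqref{eq:lyap} we obtain
$$ \limsup_{X'\to X}\frac{|P^n\varphi(X')-P^n\varphi(X)|}{|X'-X|}\le C\cV(X)\Big(\sup\frac{|\varphi|}\cV+e^{-n/4}[\varphi]\Big). $$
Since $\cV$ is convex, integration along segments gives
\begin{equation}\label{eq:DF}
[P^n\varphi]\le C\sup\frac{|\varphi|}\cV+Ce^{-n/4}[\varphi].
\end{equation}
By truncation and dominated convergence, \eqref{eq:DF} extends to all $\varphi\in\Lip_\kappa$.

\emph{Oscillation estimate.} For $\beta\in(0,1]$ put, following \cite{HM11},
$$ |\varphi|_\beta:=\sup_{X,X'}\frac{|\varphi(X)-\varphi(X')|}{2+\beta\Sigma},\qquad\Sigma:=\cV(X)+\cV(X'). $$
By \eqref{eq:lyap} there is $R\ge2$ with $P^n\cV\le\frac14\cV+\frac18R$ for all $n\ge1$. If $\Sigma\ge R$, then
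$$ |P^n\varphi(X)-P^n\varphi(X')|\le\big(2+\tfrac12\beta\Sigma\big)|\varphi|_\beta\le\frac{2+\beta R/2}{2+\beta R}\,(2+\beta\Sigma)|\varphi|_\beta. $$
If $\Sigma\le R$, the entropy \eqref{eq:coup2} is bounded independently of $n$. Enlarging the probability space, we can realize $X_n'$ so that it equals $\tilde X_n$ with probability at least some $\epsilon\in(0,1)$ depending only on $R$. On this event use $[\varphi]$ and \eqref{eq:coup1}, and on its complement use $|\varphi|_\beta$. This gives
$$ |P^n\varphi(X)-P^n\varphi(X')|\le Ce^{-n/4}[\varphi]+\big(2-2\epsilon+\tfrac12\beta R\big)|\varphi|_\beta. $$
Choose $\beta:=2\epsilon/R$. The two cases together show that, for some $\vartheta<1$ and all $n\ge1$,
\begin{equation}\label{eq:osc}
|P^n\varphi|_\beta\le\vartheta|\varphi|_\beta+Ce^{-n/4}[\varphi].
\end{equation}

\emph{Conclusion.} Applying \eqref{eq:DF} to $\varphi-\varphi(0)$, we may replace $\sup|\varphi|/\cV$ there by $C|\varphi|_\beta$. Choose first $\tau>0$ small and then $n$ large. By \eqref{eq:DF} and \eqref{eq:osc}, $P^n$ is a strict contraction for the seminorm $|\cdot|_\beta+\tau[\cdot]$, and $P$ is bounded for it. So this seminorm of $P^n\varphi$ decays exponentially. Finally, by the invariance of $\mu$, $|P^n\varphi-\mu(\varphi)|\le C|P^n\varphi|_\beta\cV$.
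\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mean}]
Proposition \ref{prop:gap} implies the uniqueness of $\mu$. Let $a(X):=\E j(v)$ be the expectation over the first unit of time, starting from $X$. By Lemma \ref{lem:lip} and Fernique's theorem, $a\in\Lip_\kappa$ for every $\kappa>0$. Put $\bar a:=\mu(a)$ and
\begin{equation}\label{eq:Psi}
\Psi:=\sum_{n\ge0}P^n(a-\bar a)\in\Lip_\kappa.
\end{equation}
Then $\Psi=a-\bar a+P\Psi$. Hence $j(v(n+\cdot))-\bar a+\Psi(X_{n+1})-\Psi(X_n)$ are martingale differences. By \eqref{eq:apriori} and \eqref{eq:mom2}, they and the variables $\Psi(X_n)$ are bounded in $L^2$. The strong law for martingales and the Borel--Cantelli lemma give
$$ \frac1N\sum_{n<N}j(v(n+\cdot))\to\bar a $$
almost surely and in mean. Also $\int_0^N\eta=\eta(0)-\eta(N)+W(N)=o(N)$ in the same sense. By \eqref{eq:Jvol} the theorem holds with $\bar J(\Omega)=\bar a-\int_\Omega f\cdot\xi$.
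\end{proof}

\section{Shape gradient of $\bar J$}\label{sec:grad}

\subsection{Differentiation under a Gaussian expectation}

Let $\cH:=\bigcup_KC_c^\infty((0,1);E_K)$. Because all $b_k$ are positive, $\cH$ lies in the Cameron--Martin space of $\gamma$. Thus for $k\in\cH$ the law of $\zeta+\eps k$ has the density $\exp(\eps\hat k-\frac12\eps^2\E\hat k^2)$ with respect to $\gamma$, where $\hat k$ is a centred Gaussian variable depending linearly on $k$ \cite[Section 2.4]{Bog}. The space $\iota_0\cH$ is dense in $Y$, since $\cH$ is dense in $L^2(0,1;E)$.

A test function will mean a function $\varphi(\zeta)$ of finitely many continuous linear functionals of $\zeta$, which is smooth and bounded together with its derivatives. Test functions are dense in $L^2(\gamma)$.

\begin{lemma}\label{lem:gauss}
Let $\theta_i\to0$ in $C^2$ and $L\in L^2(\gamma)$. Let $G_i(\zeta,h)$ be continuous real functions on $C([0,1];E)\times Y$. Suppose that for all $\zeta$, all $k\in\cH$ and all $h,h'$ in the unit ball of $Y$,
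\begin{gather*}
G_i(\zeta+k,0)=G_i(\zeta,\iota_{\theta_i}k),\qquad G_i(\zeta,0)\to G(\zeta),\\
|G_i(\zeta,0)|\le L(\zeta),\qquad|G_i(\zeta,h)-G_i(\zeta,h')|\le L(\zeta)\norm{h-h'}_Y.
\end{gather*}
Then there is a unique $\mathsf q\in L^2(\gamma;Y^*)$ such that
\begin{equation}\label{eq:ibp}
\E\big[\varphi\,\dual{\iota_0k}{\mathsf q}\big]=\E\big[G\,(\varphi\hat k-\partial_k\varphi)\big]
\end{equation}
for all $k\in\cH$ and all test functions $\varphi$. It satisfies $\E\norm{\mathsf q}_{Y^*}^2\le\E L^2$. If $\eps_i\searrow0$, $F_i\to F$ in $L^2(\gamma;Y)$ and $\eps_i\norm{F_i}_Y\le1$, then
\begin{equation}\label{eq:gausslim}
\eps_i^{-1}\E\big[G_i(\zeta,\eps_iF_i(\zeta))-G_i(\zeta,0)\big]\to\E\dual F{\mathsf q}.
\end{equation}
\end{lemma}

\begin{proof}
For $k\in\cH$ put $Q_i^k:=\eps_i^{-1}(G_i(\zeta+\eps_ik,0)-G_i(\zeta,0))$. Since $\iota_{\theta_i}k\to\iota_0k$ in $Y$, we have $|Q_i^k|\le L\norm{\iota_{\theta_i}k}_Y$ for large $i$. For a test function $\varphi$, the Cameron--Martin formula gives
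$$ \E[\varphi Q_i^k]=\E\Big[G_i(\zeta,0)\,\frac{\varphi(\zeta-\eps_ik)\exp(\eps_i\hat k-\frac12\eps_i^2\E\hat k^2)-\varphi(\zeta)}{\eps_i}\Big]. $$
Both factors converge in $L^2(\gamma)$, and the limit is the right-hand side of \eqref{eq:ibp}. So $Q_i^k$ converges weakly in $L^2(\gamma)$ to some $Q^k$. This limit is linear in $k$, does not depend on the sequence $\eps_i$, and satisfies $|Q^k|\le L\norm{\iota_0k}_Y$.

Consider simple functions $F^*=\sum_l1_{A_l}\iota_0k_l$ with disjoint $A_l$. They form a dense subspace of $L^2(\gamma;Y)$. On it, $F^*\mapsto\sum_l\E[1_{A_l}Q^{k_l}]$ is a well-defined linear functional of norm at most $\norm L_{L^2(\gamma)}$. Let $\mathsf q$ represent it. Then $Q^k=\dual{\iota_0k}{\mathsf q}$, which is \eqref{eq:ibp}. Uniqueness follows by density.

If $F_i$ is replaced by $F_i^*:=\sum_l1_{A_l}\iota_{\theta_i}k_l$, the left-hand side of \eqref{eq:gausslim} becomes $\sum_l\E[1_{A_l}Q_i^{k_l}]$, which tends to $\E\dual{F^*}{\mathsf q}$. The replacement causes an error of at most $\E[L\norm{F_i-F_i^*}_Y]$. The upper limit of this error is bounded by $\norm L_{L^2(\gamma)}\norm{F-F^*}_{L^2(\gamma;Y)}$, which can be made arbitrarily small.
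\end{proof}

\subsection{One unit of time}

From now on all processes are pulled back to $\Omega$. Let $P_\theta$, $\mu_\theta$, $a_\theta$, $\bar a_\theta$ be the resulting objects on the fixed space $\cX$. For small $\theta$ the pull-back changes $|X|^2$ by a factor of at most $2$. Hence Proposition \ref{prop:gap}, used with $\kappa/2$, gives
\begin{equation}\label{eq:gaptheta}
\norm{P_\theta^n\varphi-\mu_\theta(\varphi)}_{\Lip_\kappa}\le Ce^{-cn}\norm\varphi_{\Lip_{\kappa/4}}
\end{equation}
uniformly in $\theta$. The functions $a_\theta$ are bounded in $\Lip_{\kappa/4}$.

For $\psi\in\Lip_\kappa$ and $X=(u_0,\eta_0)$ define
$$ G_\theta^\psi(X,\zeta,h):=j(v)+\psi(v(1)-U,\eta(1)), $$
where $\eta=e^{-t}\eta_0+\zeta$ and $v=v[\theta,u_0,f+\eta,h]$. By \eqref{eq:jinv},
$$ \E G_\theta^\psi(X,\zeta,0)=a_\theta(X)+P_\theta\psi(X). $$
Every $k\in\cH$ vanishes at $t=1$, so $G_\theta^\psi(X,\zeta+k,0)=G_\theta^\psi(X,\zeta,\iota_\theta k)$.

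Let $\psi$ range over a bounded set of $\Lip_\kappa$. By Lemma \ref{lem:lip} with $\delta=\kappa$, the function $G_\theta^\psi(X,\zeta,\cdot)$ is bounded and Lipschitz on the unit ball of $Y$, both with the constant
\begin{equation}\label{eq:L}
L(X,\zeta):=C\exp\big(C_*\kappa(|X|^2+\norm\zeta_\infty^2)\big).
\end{equation}
Here $C_*$ does not depend on $\kappa$. We now fix $\kappa\le\kappa_0/3$ so small that $16C_*\kappa\le\kappa_0$ and $L(X,\cdot)\in L^4(\gamma)$, which is possible by Fernique's theorem.

Let $\mathsf q_X^\psi$ be the field given by Lemma \ref{lem:gauss} for $G=G_0^\psi(X,\cdot,0)$. Call a family of probability measures on $\cX$ \emph{admissible} if the integrals of $e^{\kappa_0|X|^2/2}$ and of each power of $\norm{u_0}_{V_r}$ are bounded on it.

\begin{proposition}\label{prop:step}
Let $\theta_i,\theta_i'\to0$ and $(\theta_i'-\theta_i)/\eps_i\to T$ in $C^2$, where $\eps_i\searrow0$. Let $\psi_i$ be bounded in $\Lip_\kappa$, and let $\{\nu_i\}$ be admissible. Then the numbers
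$$ D_i:=\frac1{\eps_i}\int_\cX\big[(a_{\theta_i'}+P_{\theta_i'}\psi_i)-(a_{\theta_i}+P_{\theta_i}\psi_i)\big]\,d\nu_i $$
are bounded. If moreover $\psi_i\to\psi$ pointwise and $\nu_i\to\nu$ weakly, then
$$ D_i\to\Gamma(\psi,\nu;T):=\int_\cX\E\dual{F(v,f+\eta;T)}{\mathsf q_X^\psi}\,d\nu(X), $$
where $v=v[0,u_0,f+\eta,0]$. The limit is linear in $T$ and bounded by $C\norm T_{C^2}$.
\end{proposition}

\begin{proof}
Let $\Delta_i(X)$ be the integrand of $D_i$, including the factor $1/\eps_i$. For $u_0\in V_r$, \eqref{eq:equiv} gives
\begin{equation}\label{eq:Gequiv}
G_{\theta_i'}^{\psi_i}(X,\zeta,0)=G_{\theta_i}^{\psi_i}(X,\zeta,\eps_iF_i),
\end{equation}
where, with $g=f+\eta$ and $v_i'=v[\theta_i',u_0,g,0]$,
$$ F_i:=\frac{\cR_{\theta_i'}(v_i',g)-\cR_{\theta_i}(v_i',g)}{\eps_i},\qquad\norm{F_i}_Y\le C\big(1+\norm{u_0}_{V_r}+\norm{\eta_0}+\norm\zeta_\infty\big)^\ell. $$
The last bound is \eqref{eq:hbound}. We claim that
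\begin{equation}\label{eq:dom}
\big|G_{\theta_i'}^{\psi_i}(X,\zeta,0)-G_{\theta_i}^{\psi_i}(X,\zeta,0)\big|\le2L\,\eps_i\norm{F_i}_Y.
\end{equation}
If $\eps_i\norm{F_i}_Y\le1$, this follows from \eqref{eq:Gequiv} and the Lipschitz bound. Otherwise it holds because both terms are bounded by $L$. Consequently
$$ |\Delta_i(X)|\le Ce^{2C_*\kappa|X|^2}(1+\norm{u_0}_{V_r})^\ell. $$
By the choice of $\kappa$, $\Delta_i$ is bounded in $L^2(\nu_i)$. This proves the first assertion.

Next let $X^i=(u_{0i},\eta_{0i})\to X$ in $\cX$, with $u_{0i}$ bounded in $V_r$, and evaluate everything at $X^i$. For each $\zeta$, Lemma \ref{lem:stab} gives $v_i'\to v$ in $\cZ$. Write $F_i$ as the integral of $\partial_\theta\cR$ along the segment from $\theta_i$ to $\theta_i'$. Lemma \ref{lem:res} shows that $F_i\to F(v,g;T)$ in $Y$, and by domination the convergence holds in $L^2(\gamma;Y)$.

The functions $\psi_i$ are locally equi-Lipschitz, so Lemma \ref{lem:stab} also gives $G_{\theta_i}^{\psi_i}(X^i,\zeta,0)\to G_0^\psi(X,\zeta,0)$. By \eqref{eq:dom}, the event $\eps_i\norm{F_i}_Y>1$ contributes $o(1)$ to $\Delta_i(X^i)$. Replace $F_i$ by zero on this event and apply Lemma \ref{lem:gauss}. We find
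\begin{equation}\label{eq:pointlim}
\Delta_i(X^i)\to\E\dual{F(v,g;T)}{\mathsf q_X^\psi}.
\end{equation}
Taking $X^i=X$ shows that the limit is a measurable function of $X\in V_r\times E$.

The laws of the pair $(X,\norm{u_0}_{V_r})$ under $\nu_i$ are tight in $\cX\times\R$. Every subsequence therefore has a further subsequence along which, by Skorokhod's theorem, these pairs can be realized as almost surely convergent random variables. Then \eqref{eq:pointlim} holds almost surely, and the $L^2$ bound allows us to integrate it. The last assertion follows from Lemmas \ref{lem:reg}, \ref{lem:res} and \ref{lem:gauss}.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\nu_{\theta,n}$ be the law at time $n$ of the pulled-back process starting from $X=0$. Put
$$ A_N(\theta):=\sum_{n<N}\nu_{\theta,n}(a_\theta),\qquad\Psi_{\theta,n}:=\sum_{k<n}P_\theta^k(a_\theta-\bar a_\theta). $$
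Since $\E\eta=0$,
$$ \E J_N(\Omega_\theta)=A_N(\theta)-N\int_{\Omega_\theta}f\cdot\xi,\qquad\bar J(\Omega_\theta)=\bar a_\theta-\int_{\Omega_\theta}f\cdot\xi. $$
The integral over $\Omega_\theta$ is a $C^1$ function of $\theta$, with derivative $\int_{\partial S}(f\cdot\dd)T\cdot n$ at $\theta=0$. It remains to study $A_N$ and $\bar a_\theta$.

Switch from the dynamics $\theta$ to the dynamics $\theta'$ one time step after another. The sum telescopes, and gives
\begin{equation}\label{eq:tele}
A_N(\theta')-A_N(\theta)=\sum_{n=0}^{N-1}\int_\cX\big[a_{\theta'}-a_\theta+(P_{\theta'}-P_\theta)\Psi_{\theta,N-n-1}\big]\,d\nu_{\theta',n}.
\end{equation}
The constants $\bar a_\theta$ do not contribute, because $P_{\theta'}-P_\theta$ annihilates constants. By \eqref{eq:gaptheta}, the functions $\Psi_{\theta,n}$ are bounded in $\Lip_\kappa$. By \eqref{eq:mom2} and \eqref{eq:mom3}, the measures $\nu_{\theta,n}$ form an admissible family.

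Let $\theta\to0$ with $n$ fixed. Lemma \ref{lem:stab}, applied path by path on successive intervals, and the moment bounds show that $\nu_{\theta,n}\to\nu_{0,n}$ weakly and $P_\theta^na_\theta\to P_0^na_0$ pointwise. The convergence in \eqref{eq:gaptheta} is uniform in $\theta$. It follows that $\bar a_\theta\to\bar a_0$ and $\Psi_{\theta,n}\to\Psi_{0,n}$ pointwise. It also follows that
\begin{equation}\label{eq:joint}
\nu_{\theta,n}\to\mu\mbox{ weakly},\qquad\Psi_{\theta,n}\to\Psi\mbox{ pointwise},\qquad\mbox{as }\theta\to0\mbox{ and }n\to\infty,
\end{equation}
where $\Psi$ is given by \eqref{eq:Psi}.

Now let $\theta_i,\theta_i',\eps_i,T$ be as in Proposition \ref{prop:step}. For fixed $N$, that proposition and \eqref{eq:tele} give
\begin{equation}\label{eq:limN}
\frac{A_N(\theta_i')-A_N(\theta_i)}{\eps_i}\to\sum_{n=0}^{N-1}\Gamma(\Psi_{0,N-n-1},\nu_{0,n};T).
\end{equation}
Next let $N=N_i\to\infty$, and denote by $D_{i,n}$ the $n$-th term of \eqref{eq:tele} divided by $\eps_i$. Proposition \ref{prop:step} applies to any choice of indices $n=n_i$. Hence the numbers $D_{i,n}$ are uniformly bounded. By \eqref{eq:joint}, $D_{i,n_i}\to\Gamma(\Psi,\mu;T)$ whenever $n_i\to\infty$ and $N_i-n_i\to\infty$. The convergence is therefore uniform for $\sqrt{N_i}\le n\le N_i-\sqrt{N_i}$, and
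\begin{equation}\label{eq:liminf}
\frac{A_{N_i}(\theta_i')-A_{N_i}(\theta_i)}{N_i\eps_i}\to\Gamma(\Psi,\mu;T).
\end{equation}
The sequence $N_i\to\infty$ is arbitrary. Since $A_N(\theta)/N\to\bar a_\theta$, choosing it to grow fast enough gives
\begin{equation}\label{eq:limbar}
\frac{\bar a_{\theta_i'}-\bar a_{\theta_i}}{\eps_i}\to\Gamma(\Psi,\mu;T).
\end{equation}
Statement (iii) follows from \eqref{eq:liminf} and \eqref{eq:limbar}.

Let $\theta_i\ne\theta_i'$ be any sequences tending to zero in $\Theta$, and put $\eps_i:=\norm{\theta_i'-\theta_i}_{C^3}$. By the Arzel\`a--Ascoli theorem, $(\theta_i'-\theta_i)/\eps_i$ is precompact in $C^2$. Thus \eqref{eq:limbar} implies
$$ \bar a_{\theta'}-\bar a_\theta=\Gamma(\Psi,\mu;\theta'-\theta)+o(\norm{\theta'-\theta}_{C^3})\quad\mbox{as }\theta,\theta'\to0. $$
In other words, $\bar J$ is strictly differentiable at $\theta=0$. By \eqref{eq:limN}, so is $\E J_N$.

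Suppose that $N^{-1}dA_N(0)$ did not converge to $\Gamma(\Psi,\mu;\cdot)$ in $\Theta^*$. Then there would be $N_i\to\infty$ and unit vectors $T_i\in\Theta$, convergent in $C^2$, on which the two functionals stay a fixed distance apart. Taking $\theta_i=0$ and $\theta_i'=\eps_iT_i$ with $\eps_i$ small enough would contradict \eqref{eq:liminf}.

Finally, every $\Omega_{\theta_0}$ with $\theta_0\in\Theta_1$ can serve as the reference domain. Relative to it, $\Omega_\theta$ is given by the deformation $(\theta-\theta_0)\circ(\mathrm{id}+\theta_0)^{-1}$, which is a continuous affine function of $\theta\in\Theta$. So these conclusions hold at every point of $\Theta_1$. A map that is strictly differentiable at every point of an open set is of class $C^1$ there. This proves (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adj}]
Put $w_X:=\xi-\mathsf q_X^\Psi$. Statement (i) follows from Lemma \ref{lem:gauss} and \eqref{eq:L}, and (iii) from \eqref{eq:limbar} and Proposition \ref{prop:step}.

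To prove (ii), let $\phi\in C_c^\infty(Q;\R^3)$ be solenoidal and $g=f+\eta$. Then
$$ v+\eps\phi=v[0,u_0,g,h_\eps],\qquad h_\eps:=\cR_0(v,g)-\cR_0(v+\eps\phi,g). $$
Since $2(r-2)<r$, dominated convergence and \eqref{eq:apriori} give $h_\eps/\eps\to\mathcal L\phi$ in $L^2(\gamma;Y)$, where
$$ \dual{\mathcal L\phi}\chi:=\int_Q\big[(\dt\phi+\tC\phi)\cdot\chi+(\tS'(Dv)D\phi-\phi\otimes v-v\otimes\phi):\nabla\chi\big]. $$
Adding $\eps\phi$ does not change the state at $t=1$. Therefore, in $L^1(\gamma)$,
$$ \frac{G_0^\Psi(X,\zeta,h_\eps)-G_0^\Psi(X,\zeta,0)}\eps=\frac{j(v+\eps\phi)-j(v)}\eps\to\dual{\mathcal L\phi}\xi. $$
For a measurable set $A$, apply Lemma \ref{lem:gauss} with $\theta_i=0$, and with $F_i$ equal to $h_{\eps_i}/\eps_i$ on $A\cap\{\norm{h_{\eps_i}}_Y\le1\}$ and zero elsewhere. We obtain $\E[1_A\dual{\mathcal L\phi}{w_X}]=0$. Since $A$ is arbitrary, $\dual{\mathcal L\phi}{w_X}=0$ almost surely. Letting $\phi$ run through a countable family that is dense for the $C^1$ norm gives \eqref{eq:adj}.
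\end{proof}

\section{Conclusion}

Under nondegenerate random forcing, the long-time mean drag of a three-dimensional shear-thickening flow with $5/2<r<4$ has a continuous shape gradient at every Lipschitz obstacle. The bounded velocity gradient required in \cite{SS} is replaced by the square integrability of the stress. The exponential growth of the finite-time estimates is compensated by mixing.

The condition $r>5/2$ makes the growth rate of perturbations subordinate to the dissipation, and $r<4$ gives $\tS(Dv)\in L^2(Q)$. The Navier--Stokes equations and shear-thinning fluids are not covered. The positivity of all $b_k$ is essential in Lemma \ref{lem:gauss}, and the constants depend on the noise. We make no claim for a fixed deterministic force or for the limit of vanishing noise. Whether \eqref{eq:dJ} can be written as an integral over $\partial S$ is also left open.

\end{document}
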